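# X-Probe: Near-Optimal Regret on Every Gossip Network for Static and Time-Varying GP Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much gossip can help $N$ agents that share a Gaussian process (GP) reward, either static or drifting at rate $\epsilon$. For smooth stationary kernels, we give the optimal expected regret of the worst-off agent, up to polylogarithmic factors, for every directed lossy gossip matrix, gossip period, horizon and drift rate. For example, under uniform gossip in which an agent hears from others about once every $\tau$ iterations, drift costs each agent $(\epsilon/N)^{1/3}+\min\{\epsilon\tau,\epsilon^{1/3}\}$ per iteration. For augmented agents, our bounds contain neither the gossip gap nor the exponential inflation factor of the X-KB-UCB bounds, and they are tight whenever agents receive on average at most one tuple per iteration. The results follow from one inequality between the regret of a decision and the regrets of the recent decisions that can influence it. Every policy obeys this inequality. For the squared exponential kernel, it characterizes all attainable regrets up to polylogarithmic factors.

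## 1 Introduction

A team that optimizes a common noisy objective over slow and unreliable links needs to know what its messages are worth. Anonymous (2026) model this as a GP bandit in which, every $t_g$ iterations, each agent broadcasts its last arm and reward over a random network. They propose X-KB-UCB and analyze *augmented agents*, which are charged for the arms they play and the arms they receive. For a static reward, their main theorem bounds this regret by

$$\tilde O\Big(\sqrt{(T+\phi_g)\,\gamma_{T+\phi_g}\,(1+e^{2C_a})}\Big).\tag{1}$$

Here $T$ is the expected number of tuples available to the agent, and the gossip gap $\phi_g$ counts those it misses because gossip is infrequent. The term $\gamma$ is the maximum information gain. The constant $C_a$ bounds the information in one gossip round, and they show that $(N-1)/(2\sigma^2)$ is a valid choice. Their time-varying bound has the same structure.

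These bounds do not show that an agent gains from having peers, and they come without lower bounds. We make three contributions.

1. **Optimal regret on every network.** We give a formula for the optimal regret of the worst-off agent. It depends on the network only through the number of agents whose data can arrive within a given time. A new policy, X-Probe, attains it.
2. **Sharper bounds for augmented agents.** For the squared exponential (SE) kernel and $t_g\ge2$, we replace (1) by a bound that is optimal on all symmetric networks. On reliable connected networks, its leading term is $\sqrt{T/N}$. We also remove the gossip gap and the inflation factor in the time-varying case.
3. **The attainable regrets.** For the SE kernel, we characterize which regrets can be attained simultaneously by all agents at all times.

Throughout, "optimal" means up to polylogarithmic factors. Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 describes X-Probe. Section 5 states the theorems, Section 6 evaluates them on specific networks, and Section 7 concludes. The proofs are in the appendix.

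## 2 Related Work

**GP bandits.** Srinivas et al. (2012) bounded the regret of GP-UCB through the information gain. Scarlett (2018) proved an $\Omega(\sqrt T)$ lower bound and a nearly matching upper bound in one dimension. Iwazaki (2025) obtained $\tilde O(\sqrt T)$ for GP-UCB with high probability, and Zheng (2026) obtained expected regret $O(\sqrt T\log\log T)$ for the SE kernel. For one agent and a static reward, these results have smaller logarithmic factors than ours. Our Lemma 1 is related to bounds on the number of near-optimal cells (Zheng, 2026) and on the diameter of the near-optimal set (Ota, 2026). It controls the product of the two, for a larger set that is stable under drift.

Our lower bound uses two-point testing, as Scarlett does. It also uses the known principle that small regret near a curved optimum limits information (Rusmevichientong & Tsitsiklis, 2010; Shamir, 2013). Bubeck et al. (2009) proved a related tradeoff between simple and cumulative regret for finitely many arms.

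**Centralized batch selection.** The inflation factor in (1) comes from GP-BUCB (Desautels et al., 2014). Takeno & Iwazaki (2026) show that, for batched Thompson sampling in the frequentist setting, the batch size costs only an additive term. Both works pool all observations at a central learner.

**Time-varying GP bandits.** Bogunovic et al. (2016) introduced the drift model. For one agent, they proved average regret $\tilde O(\epsilon^{1/6})$ for the SE kernel and a lower bound $\Omega(\epsilon)$. Mandl & Kekkonen (2026) improved the upper bound to $\tilde O(\epsilon^{1/4})$, with logarithms that do not depend on the horizon. Our formula gives $\epsilon^{1/3}$ for a network without links and quantifies the further gain from every other network. The observation that drift is cheap because near-ties are rare appears in Slivkins & Upfal (2008).

**Decentralized and cooperative bandits.** The closest work is Anonymous (2026). For a static GP reward and a fixed undirected graph with clique cover number $\theta$, Zerefa et al. (2024) prove average regret $\tilde O(\sqrt{\theta/(Nt)})$ after $t$ rounds. This gives no speedup on a ring. Relaying over several hops, and the resulting tradeoff between delay and neighborhood size, are established ideas for finitely many arms (Cesa-Bianchi et al., 2016; Barnea et al., 2024). We also borrow communication through actions (Boursier & Perchet, 2019) and gossip averaging (Boyd et al., 2006).

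## 3 Problem and Notation

A set $\mathcal A$ of $N$ agents acts on a compact convex set $D\subset\mathbb R^d$ with nonempty interior for $H\ge2$ iterations. (Anonymous (2026) write $T_{\rm iter}$ for $H$.) At iteration $t$, agent $a$ plays $x_{a,t}\in D$ and observes $y_{a,t}$, which equals $f_t(x_{a,t})$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

Fix a period $t_g\le H$. The set $\mathcal T_g$ of gossip rounds consists of the multiples of $t_g$ in $[2,H]$. At $t\in\mathcal T_g$, before it acts, agent $a$ receives the tuple $(x_{v,t-1},y_{v,t-1},t-1)$ from agent $v\neq a$ with probability $P(a,v)$. We call these receptions *links*. They are independent of each other and of everything else. Put $P(a,a)=0$ and

$$N_a=\sum_vP(a,v),\qquad T_a=H+N_a|\mathcal T_g|,\qquad m_a=1+\frac{N_a}{t_g}.$$

Then $m_aH/2\le T_a\le m_aH$. Let $m=\max_am_a$ and $T=\max_aT_a$.

A policy chooses each arm from the agent's own observations, the tuples it has received, and a random seed, which may be shared. The agents know all parameters of the model.

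A *decision* is a pair $i=(a,t)$, with time $t_i=t$. Draw an arrow from $(a,t-1)$ to $(a,t)$, and an arrow from $(v,t-1)$ to $(a,t)$ whenever $a$ hears $v$ at time $t$. We write $j\prec i$ if a nonempty directed path leads from $j$ to $i$. Only rewards observed at decisions $j\prec i$ can influence the arm $x_i$.

The letters $c,C$ denote positive constants that depend only on $D$, $\sigma$ and the kernel. We set $n=3NH$ and $L=\log n$, and write $\Lambda$ for a factor of the form $CL^C$. The values of $c$, $C$ and $\Lambda$ may change from line to line.

### 3.1 Reward model

**Assumption 1.** For some $\epsilon\in[0,1]$ and independent $g_t\sim\mathcal{GP}(0,k)$,
$$f_1=g_1,\qquad f_t=\sqrt{1-\epsilon}\,f_{t-1}+\sqrt\epsilon\,g_t .$$
The static model is the case $\epsilon=0$.

**Assumption 2.** The kernel $k$ is stationary, has a spectral density, and satisfies $k(x,x)=1$. The sample paths of $\mathcal{GP}(0,k)$ are twice continuously differentiable.

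Assumption 2 holds for the SE kernel and for Matérn kernels of smoothness greater than $2$ (Da Costa et al., 2023). These are the two families used by Anonymous (2026). Fernique's theorem gives $\mathbb E\|g_1\|_{C^2(D)}^2<\infty$. The spectral density makes the Hessian of $k$ at zero lag negative definite and ensures that $k(x,y)<1$ for $x\ne y$. Hence

$$c_1|x-y|^2\le1-k(x,y)\le c_2|x-y|^2\qquad(x,y\in D).\tag{2}$$

## 4 X-Probe

X-Probe assigns a regret allowance to each decision and spends it on exploration.

**Definition 1.** A *profile* is a family of numbers $\rho_i\in(0,1]$, where $\rho_i$ is a function of the links received at $i$ and at the decisions $j\prec i$. Its windows are
$$W_i=\{j\prec i:\ \epsilon(t_i-t_j)\le\rho_i\},\qquad W_i^{\rm b}=\{j\in W_i:\ \rho_j\le2\rho_i\}.$$
The profile is *admissible* if, for every realization of the links and every $i$,

$$\rho_i\Big(1+\sum_{j\in W_i}\rho_j\Big)\ge1 .\tag{3}$$

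It is *balanced* if (3) holds with $W_i^{\rm b}$ in place of $W_i$.

Thus a decision may have a small allowance $\rho$ only if the decisions that reach it within time $\rho/\epsilon$ have a total allowance of about $1/\rho$. Note that (3) forces $\rho_i\ge1/n$.

### 4.1 Arm selection

Suppose for now that decision $i$ knows the links, arms and rewards of all $j\prec i$. Fix a $1/n$-net $G$ of $D$ with $|G|\le Cn^d$. We use one of two rules.

**Global rule (SE kernel).** Let $J$ be the dimension of the space of polynomials of degree at most $\lceil L\rceil$. Let $z_1,\dots,z_J\in D$ maximize the absolute Vandermonde determinant of this space, and let $p_1,\dots,p_J$ be their Lagrange polynomials.

With probability $\rho_i$, decision $i$ *probes* a uniformly chosen point $z_l$. Otherwise it maximizes $\sum_l\bar y_lp_l$ over $G$. Here $\bar y_l$ is the mean reward of the probes of $z_l$ in $W_i$, or zero if there are none.

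**Local rule (any kernel).** Use the space-time kernel $k(x,y)(1-\epsilon)^{|s-t|/2}$ and the data of all $j\prec i$. Let $\mu_i$ be the posterior mean of $f_{t_i}$, and let $s_i(x,y)$ be the posterior standard deviation of $f_{t_i}(y)-f_{t_i}(x)$. Put $\beta=C_\beta\sqrt L$ and $A=C_AL$, where first $C_\beta$ and then $C_A$ are chosen large. The *levels* are the $K=O(L)$ powers of two in $[1/n,4A]$. The candidates at level $\eta$ are

$$\mathcal C_i(\eta)=\big\{x\in G:\ \mu_i(y)-\mu_i(x)-\beta s_i(x,y)\le\eta^2+\eta|x-y|\ \text{ for all }y\in G\big\}.$$

Partition $\mathbb R^d$ into fixed cubes of diameter $\eta/A$. In each cube that contains candidates, choose at most $d+1$ of them that span a simplex of maximal volume in the affine hull of that cube's candidates. By Cramer's rule, every candidate in the cube is an affine combination of the chosen points with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch & Kleinberg (2008).

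Give each chosen point a *ticket* of probability $\rho_i/\eta^2$. *Keep* a level if its tickets have total probability at most $1/K$, and discard it otherwise. Draw at most one ticket from the kept levels, according to these probabilities, and play its point. If no ticket is drawn, maximize $\mu_i$ over $G$.

### 4.2 Cross-agent relaying

An arm is a real vector, so an agent can write a *payload* into its trailing digits at negligible cost (Lemma 3). If each payload contains everything the sender knows, decision $i$ learns the data of all $j\prec i$.

> **Algorithm 1: X-Probe**
>
> **Input:** a profile $\rho$ and one of the two rules.
>
> At each iteration $t$, each agent $a$ does the following.
> 1. If $t\in\mathcal T_g$, broadcast the last tuple and decode the tuples received.
> 2. Compute $\rho_{a,t}$ and select an arm by the rule.
> 3. Write the payload into the arm's trailing digits, play it, and record the reward.

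**Discussion.** X-Probe uses the same message format and schedule as X-KB-UCB. On a general network, however, it uses arms of unbounded precision, which the model allows but a physical link does not. For uniform gossip and the SE kernel, Proposition 1 shows that polylogarithmically many digits suffice. Our lower bounds hold for messages of any size.

## 5 Theoretical results

We first define the regrets (Section 5.1), the relevant network quantity (Section 5.2), and the near-maximizers (Section 5.3). The theorems follow in Section 5.4.

### 5.1 Augmented agent regrets

The regret of decision $i$ is
$$r_i=\mathbb E\big[\max_Df_{t_i}-f_{t_i}(x_i)\ \big|\ \text{links}\big]\le C .$$
A link is independent of the tuple it carries. The expected regrets of agent $a$ and of its augmented version are therefore

$$R_a^{\rm own}=\sum_{t=1}^H\mathbb E\,r_{a,t},\qquad R_a=R_a^{\rm own}+\sum_{t\in\mathcal T_g}\sum_vP(a,v)\,\mathbb E\,r_{v,t-1}.\tag{4}$$

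The quantity $R_a$ is the augmented regret of Anonymous (2026), averaged also over the prior and the noise.

### 5.2 Reach

Let $U_a(0)=\{a\}$. Obtain $U_a(g+1)$ from $U_a(g)$ by drawing a fresh round of links and adding every agent heard by a member of $U_a(g)$. Then $U_a(g)$ is distributed as the set of agents that can reach $a$ in $g$ gossip rounds. For an integer $w\ge1$, define

$$b(w)=\min_a\ \min\Big\{b:\ \Pr\big(|U_a(\lfloor w/t_g\rfloor)|\le b\big)\ge\tfrac12\Big\},\qquad V(w)=w\,b(w).$$

So $b(w)$ is the median number of agents that reach the worst-placed agent within $w$ iterations. The network enters the rates through two numbers:

$$\Psi=1+\max_{1\le w\le H}\sqrt{\frac{w}{b(w)}},\qquad \psi=\inf_{w\ge1}\Big\{\epsilon w+\frac1{\sqrt{w\,b(w)}}\Big\}.\tag{5}$$

The first is the total cost of learning. The second is the cost of tracking per iteration, and it vanishes when $\epsilon=0$.

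### 5.3 Near-maximizers

Following the form of Ekeland's (1974) variational principle, define
$$\mathcal E_t(\eta)=\{x\in G:\ f_t(y)-f_t(x)\le\eta^2+\eta|x-y|\ \text{ for all }y\in G\}.$$
These sets increase with $\eta$ and contain the maximizer of $f_t$ on $G$. They are stable under drift:

$$f_s-f_t\text{ is }\eta'\text{-Lipschitz on }G\quad\Longrightarrow\quad\mathcal E_s(\eta)\subset\mathcal E_t(\eta+\eta').\tag{6}$$

Let $M_t(\eta)\ge1$ be the number of cubes that meet $\mathcal E_t(\eta)$, in a fixed partition of $\mathbb R^d$ into cubes of diameter $\eta$. Let $\Gamma_t(\eta)=\max_Gf_t-\min_{\mathcal E_t(\eta)}f_t$.

**Lemma 1.** *For all $1/n\le\eta\le\eta'$,*
$$\mathbb E\big[M_t(\eta')\,\Gamma_t(\eta)\big]\le CL^{(d+3)/2}\,\eta\,\eta'.$$

### 5.4 Main theorems

Assumptions 1 and 2 are in force, and $N$, $P$, $t_g$ and $H$ are arbitrary. We call $P$ *transitive* if it is invariant under a group of permutations that acts transitively on $\mathcal A$.

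**Theorem 1 (Attainable regrets).**

1. *There is a constant $C_0$ such that, for every policy, $\rho_i=\min\{1,C_0r_i\}$ is an admissible profile.*
2. *For the SE kernel and every admissible profile, X-Probe with the global rule has $r_i\le\Lambda\rho_i$ for all $i$.*
3. *For every balanced profile, X-Probe with the local rule has $r_i\le\Lambda\rho_i$ for all $i$.*

For the SE kernel, the optimal value of $\max_aR_a$ is therefore within a factor $\Lambda$ of its minimum over admissible profiles, with $\rho$ substituted for $r$ in (4). The same holds for the total regret of the team. The next two theorems give explicit rates.

**Theorem 2 (Stationary reward).** *Let $\epsilon=0$.*

1. *With a suitable profile, X-Probe has $R_a^{\rm own}\le\Lambda\Psi$ and $R_a\le\Lambda m_a\Psi$ for all $a$. Every policy has $\max_aR_a^{\rm own}\ge c\Psi$.*
2. *For the SE kernel and $t_g\ge2$, X-Probe with a suitable profile has*
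$$\max_aR_a\le\Lambda\big(m+\sqrt m\,\Psi\big).\tag{7}$$
3. *If $t_g\ge2$ and $P$ is transitive, every policy has $\max_aR_a\ge c\,(m+\sqrt m\,\Psi)$.*

**Baselines.** Since $\Psi\le2\sqrt H$, the bound (7) is at most $\Lambda(m+\sqrt T)$ on every network. It involves neither $\phi_g$ nor $e^{2C_a}$. If the links are reliable and form a strongly connected graph, then $b(w)\ge\min\{N,w/t_g\}$. Hence $\Psi\le1+\sqrt{t_g}+\sqrt{H/N}$, and (7) becomes
$$\tilde O\big(m+\sqrt{mt_g}+\sqrt{T/N}\big).$$
On the complete graph with $t_g=N$, this is $\tilde O(\sqrt N+\sqrt{H/N})$. There, (1) is at least of order $\sqrt{NH}$, even without its inflation factor.

**Theorem 3 (Time-varying reward).** *Let $\epsilon\in[0,1]$. With a suitable profile, X-Probe has $\mathbb E\,r_{a,t}\le\Lambda(\Psi/t+\psi)$ for all $a$ and $t$, and*

$$R_a^{\rm own}\le\Lambda(\Psi+H\psi),\qquad R_a\le\Lambda m_a(\Psi+H\psi).\tag{8}$$

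*Conversely, every policy has*
$$\max_aR_a\ \ge\ \max_aR_a^{\rm own}\ \ge\ c\,(\Psi+H\psi).$$
*If $t_g=1$ and $P$ is transitive, every policy has $\max_aR_a\ge c\,m\,(\Psi+H\psi)$.*

So $\Psi+H\psi$ is the optimal own regret of the worst-off agent on every network. The augmented bound in (8) is optimal on every network with $\max_aN_a\le t_g$. It is also optimal on transitive networks that gossip at every iteration.

## 6 Impact of the system parameters

The table evaluates (5), up to a factor $CL$ (Appendix A.5). *Uniform gossip* means that $P(a,v)$ is the same for all $v\ne a$. In that case $\tau=t_g(1+1/N_a)$ is the order of the time between rounds in which an agent hears someone. The torus dimension $\kappa\ge1$ is fixed.

| Network | $\Psi$ | $\psi$ |
|---|---|---|
| No links | $\sqrt H$ | $\epsilon^{1/3}$ |
| Uniform gossip | $\sqrt{\min\{\tau,H\}+H/N}$ | $(\epsilon/N)^{1/3}+\min\{\epsilon\tau,\ \epsilon^{1/3}\}$ |
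| Reliable $\kappa$-dimensional torus | $\sqrt{t_g+H/N}$ | $(\epsilon/N)^{1/3}+\min\{(\epsilon^{\kappa+1}t_g^{\kappa})^{1/(\kappa+3)},\ \epsilon^{1/3}\}$ |

Uniform gossip tracks as well as a centralized team while $\tau\lesssim(N\epsilon^2)^{-1/3}$. It no longer helps with tracking once $\tau\gtrsim\epsilon^{-2/3}$.

Topology matters more under drift. With $t_g=1$ and a static reward, a ring is as good as the complete graph. With drift and many agents, the ring pays $\epsilon^{1/2}$ per iteration, while the complete graph pays $\epsilon$.

**Proposition 1.** *For uniform gossip and the SE kernel, the upper bounds of Theorem 3 are attained with payloads of at most $\Lambda$ bits.*

## 7 Conclusion

Inequality (3) describes how exploration by one agent pays for accuracy at another. It yields the optimal worst-agent regret on every gossip network, and augmented-agent bounds with no gossip gap or inflation factor.

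Our guarantees are in expectation, concern a new policy, and require a smooth stationary kernel. The X-KB-UCB bounds are stated with high probability and for a wider class of kernels. We leave open the attainable profiles for Matérn kernels beyond the balanced ones, the optimal regret with short messages on general networks, and the exact logarithmic factors.

## A Appendix

We use two consequences of Assumption 2 throughout. First, $\mathbb E[\max_Df_t-\max_Gf_t]\le C/n$. Second, by Cauchy–Schwarz, an event of probability at most $Cn^{-2}$ contributes at most $C/n$ to the regret of a decision. We write $\operatorname{Lip}$ for the Lipschitz constant on $D$.

### A.1 Proof of Lemma 1

Drop the index $t$. Since $\mathcal E(\eta)$ contains the maximizer $x^*$ of $f$ on $G$,
$$\Gamma(\eta)\le\eta\big(\eta+\operatorname{diam}\mathcal E(\eta)\big)\le\eta\big(\eta'+\operatorname{diam}\mathcal E(\eta')\big).$$
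It therefore suffices to prove, for all $\eta\ge1/n$,

$$\mathbb E\big[M(\eta)\,(\eta+\operatorname{diam}\mathcal E(\eta))\big]\le CL^{(d+3)/2}\eta.\tag{9}$$

This is immediate for $\eta\ge1$, so let $\eta<1$.

Fix a cube $Q$ that meets $G$ and a point $z=z_Q\in Q\cap G$. Write $f=Z\,k(\cdot,z)+f^\perp$, where $Z=f(z)$ is standard normal and independent of $f^\perp$. Choose $c_3\ge1$ with $c_1c_3^2\ge2c_2$, and call $y\in G$ *far* if $|y-z|\ge c_3\eta$. For far $y$ and $x\in Q\cap G$, (2) gives
$$k(x,z)-k(y,z)\ge\tfrac{c_1}2|y-z|^2.$$
For fixed $f^\perp$, the function $h_y(Z)=f(y)-\max_{Q\cap G}f$ thus decreases at rate at least $\frac{c_1}2|y-z|^2$.

Let $Z_0$ be the least value of $Z$ at which $h_y(Z)\le3\eta|y-z|$ for all far $y$, with $Z_0=-\infty$ if no point is far. It depends only on $f^\perp$. If $Q$ meets $\mathcal E(\eta)$, then every far $y$ satisfies
$$h_y(Z)\le\eta^2+\eta(|y-z|+\eta)\le3\eta|y-z|,$$
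so $Z\ge Z_0$. If $Z>Z_0$ and $y\in\mathcal E(\eta)$ is far, then
$$-3\eta|y-z|\le h_y(Z)\le3\eta|y-z|-\tfrac{c_1}2(Z-Z_0)|y-z|^2 .$$
Hence, whenever $Z>Z_0$,

$$\mathcal E(\eta)\subset B\Big(z,\ C\eta\Big(1+\frac1{Z-Z_0}\Big)\Big).\tag{10}$$

The contribution of $Q$ to the left side of (9) is therefore at most
$$C\eta\ \mathbb E\Big[\mathbf 1\{Z>Z_0\}\min\Big\{\frac1\eta,\ 1+\frac1{Z-Z_0}\Big\}\Big].$$

Put $\lambda=L^{-1/2}$ and $q_Q=\Pr(Z\ge Z_0+\lambda\mid f^\perp)$. Given $f^\perp$, the range $Z\ge Z_0+\lambda$ contributes at most $2\sqrt L\,q_Q$ to the last expectation.

On $[Z_0,Z_0+\lambda]$, the normal density is at most $C\sqrt L\,q_Q+n^{-d}$. Indeed, if $|Z_0|\le(1+\sqrt{2d})\sqrt L$, the density varies by a bounded factor on $[Z_0,Z_0+2\lambda]$. Otherwise it is at most $n^{-d}$ on $[Z_0,Z_0+\lambda]$. Also $\int_0^\lambda\min\{1/\eta,1+1/u\}\,du\le CL$. So $Q$ contributes at most $C\eta\,(L^{3/2}\,\mathbb Eq_Q+Ln^{-d})$.

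By (10), $Z\ge Z_0+\lambda$ implies $|x^*-z_Q|\le C\eta\sqrt L$. At most $CL^{d/2}$ cubes can satisfy this at once, so $\sum_Q\mathbb Eq_Q\le CL^{d/2}$. Summing over the at most $Cn^d$ cubes proves (9). ∎

### A.2 Theorem 1 (Attainable regrets)

Throughout this section the links are fixed.

#### A.2.1 Proof of part 1

**Lemma 2.** *There are constants $\rho_0,c_*\in(0,1/2]$ such that, for every policy, every decision $i$ and every $\rho\in(0,\rho_0]$,*
$$\rho\sum_{j\prec i:\ \epsilon(t_i-t_j)\le2\rho}(r_j+\rho)\le1\quad\Longrightarrow\quad r_i\ge c_*\rho .$$

*Proof.* **Splitting the reward.** Write $t=t_i$. Let $s_0\in[1,t]$ be the least integer with $(1-\epsilon)^{t-s_0}\ge1-\rho$, where $0^0=1$. Then $\epsilon(t-s_0)\le2\rho$. For $s_0\le s\le t$, put
$$\alpha_s^2=(1-\rho)/(1-\epsilon)^{t-s}\in[1-\rho,1].$$

Let $g',g''$ be independent copies of $\mathcal{GP}(0,k)$. If $s_0=1$, realize $f_1$ as $\alpha_1g'+(1-\alpha_1^2)^{1/2}g''$. If $s_0>1$, minimality gives $\alpha_{s_0}^2>1-\epsilon$, and we realize $\sqrt\epsilon\,g_{s_0}$ as $(\epsilon-1+\alpha_{s_0}^2)^{1/2}g'+(1-\alpha_{s_0}^2)^{1/2}g''$. Collecting $g''$ and the later innovations in $\xi$, we get
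$$f_s=\alpha_sF+\xi_s\qquad(s_0\le s\le t).$$
Here $F\sim\mathcal{GP}(0,k)$ and $\xi_s\sim\mathcal{GP}(0,(1-\alpha_s^2)k)$, and $\xi$ is independent of $(F,f_1,\dots,f_{s_0-1})$. In particular, $\mathbb E\operatorname{Lip}(\xi_s)^2\le C\rho$.

**A curved maximum.** For an interior point $z$ of $D$, the function $k(\cdot,z)$ has a unique nondegenerate maximum, by (2). It belongs to the Cameron–Martin space of $F$. Every element of that space lies in the support of the Gaussian law (Bogachev, 1998), here taken in the $C^2$ norm.

Taking a small $C^2$ neighborhood of $k(\cdot,z)$, we obtain constants $\kappa_1,\kappa_2,h_0>0$ and an event $\Omega$ of constant positive probability, determined by $F$. On $\Omega$, the maximizer $x_0$ of $F$ satisfies $B(x_0,h_0)\subset D$ and
$$\kappa_1|x-x_0|^2\le F(x_0)-F(x)\le\kappa_2|x-x_0|^2\qquad(x\in D).$$
Since $\alpha_s\ge1/2$, on $\Omega$ we have
$$f_s(x_0)-f_s(x)\ge\tfrac{\kappa_1}4|x-x_0|^2-\operatorname{Lip}(\xi_s)^2/\kappa_1.$$
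Therefore

$$\mathbb E\big[\mathbf 1_\Omega|x_j-x_0|^2\big]\le C(r_j+\rho)\qquad(s_0\le t_j\le t).\tag{11}$$

**Two hypotheses.** Condition on $F$, within $\Omega$. Let $\lambda_2=\operatorname{Var}\partial_1g_1(x)$, which does not depend on $x$. Define
$$Z=\frac{\partial_1\xi_t(x_0)}{\sqrt{\rho\lambda_2}},\qquad\varphi(x)=\frac{1}{\sqrt{\lambda_2}}\,\frac{\partial k(x,z)}{\partial z_1}\Big|_{z=x_0}.$$
Then $Z$ is standard normal. Gaussian regression gives $\xi_s=\sqrt\rho\,\theta_sZ\varphi+\zeta_s$, where $\theta_s\in[0,1]$, $\theta_t=1$, and $\zeta$ is independent of $Z$.

By stationarity, $\varphi$ is a translate of a fixed function, with $\varphi(x_0)=0$, $\partial_1\varphi(x_0)=\sqrt{\lambda_2}$ and $\operatorname{Lip}\varphi\le C$. Let $\mathbf e$ be the first coordinate vector. For small enough $\rho_0$, the points $x^\pm=x_0\pm\sqrt\rho\,\mathbf e$ lie in $D$ and satisfy $\pm\varphi(x^\pm)\ge c_4\sqrt\rho$.

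Choose a constant $K_1$ such that $\Pr(\operatorname{Lip}\zeta_t\le K_1\sqrt\rho\mid F)\ge1/2$. For a constant $K_2$ fixed below, the event
$$\Omega'=\Omega\cap\{\operatorname{Lip}\zeta_t\le K_1\sqrt\rho\}\cap\{K_2\le|Z|\le2K_2\}$$
has probability at least $c$. Given $(F,f_1,\dots,f_{s_0-1},\zeta,|Z|)$, the sign of $Z$ is uniform. Let $\mathbb P_\pm$ be the two corresponding laws of the seed and the data of all $j\prec i$. The arm $x_i$ is a function of these variables.

**Separation.** The two versions of $f_t$ are $f^\pm=f^0\pm\sqrt\rho\,|Z|\varphi$, where $f^0=\alpha_tF+\zeta_t$. On $\Omega'$,
$$\max_Df^0\le f^0(x_0)+\frac{K_1^2\rho}{2\kappa_1},\qquad f^\pm(x^\pm)\ge f^0(x_0)+(c_4K_2-\kappa_2-K_1)\rho .$$
For any arm, the sum of its regrets under $f^+$ and $f^-$ is at least $\max f^++\max f^--2\max f^0$. We fix $K_2$ so large that this is at least $\rho$.

**Information.** On $\Omega'$, the chain rule for Gaussian observations gives
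$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le C\rho\sum_{j\prec i,\ t_j\ge s_0}\mathbb E_+|x_j-x_0|^2 .$$
The plus sign has probability $1/2$, so (11) and the hypothesis give $\mathbb E[\mathrm{KL}\mid\Omega']\le C$. The Bretagnolle–Huber inequality states that $\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). With Jensen's inequality,
$$r_i\ge\Pr(\Omega')\,\frac\rho4\,\mathbb E[e^{-\mathrm{KL}}\mid\Omega']\ge c_*\rho.\qquad∎$$

We now prove part 1. Lemma 2 with a very small $\rho$ shows that every $r_j$ is positive. Also, $r_j$ depends only on the links received at $j$ and at its predecessors. So $\rho_j=\min\{1,C_0r_j\}$ is a profile.

Put $u_j=2r_j/c_*$ and $X_j=\{l\prec j:\epsilon(t_j-t_l)\le2u_j\}$. If $u_j\le\rho_0$, Lemma 2 forces

$$u_j\sum_{l\in X_j}(r_l+u_j)>1.\tag{12}$$

Inequality (3) is trivial when $\rho_i=1$. Assume then that $C_0r_i<1$, which for large $C_0$ gives $u_i\le\rho_0$.

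Start at $j=i$. While some $l\in X_j$ has $r_l<r_j/2$, replace $j$ by $l$. Time decreases at each step, so the process stops. At the final $j$, every $l\in X_j$ satisfies $u_j\le4r_l/c_*$ and $l\prec i$. It also satisfies
$$\epsilon(t_i-t_l)\le2u_i\big(1+\tfrac12+\tfrac14+\cdots\big)\le C_0r_i$$
if $C_0\ge8/c_*$. Hence $X_j\subset W_i$, and (12) yields $r_i\sum_{l\in W_i}r_l\ge c_*^2/10$.

The $r_l$ are bounded by a constant, so $\rho_l\ge cr_l$ with $c$ independent of $C_0\ge1$. Thus (3) holds once $C_0$ is large enough. ∎

#### A.2.2 Payloads

**Lemma 3.** *Consider a policy whose messages carry, besides the tuple, a finite list of real numbers known to the sender when it chooses the arm. It can be simulated with tuples alone, changing each $r_i$ by at most $C/n$. A payload of $B$ bits needs arms with $O(B+L)$ binary digits.*

*Proof.* Let $\delta=n^{-3}$. Since $D$ is convex with nonempty interior, there is $h=O(L)$ such that, for each $x\in D$, the set $D\cap B(x,\delta)$ contains a dyadic cube of side $2^{-h}$.

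Encode the payload and the intended arm $x$ as a bit sequence. Our intended arms lie in a set of size at most $Cn^C$, so naming $x$ takes $O(L)$ bits. Play the point of the cube whose first coordinate continues with this sequence after digit $h$, with zeros interleaved to make the expansion unique. Set the remaining digits to zero. All agents treat the resulting reward as a reward of $x$.

Given the reward functions, the two decoded histories differ only in the means of at most $n$ Gaussian observations, each by at most $\delta\operatorname{Lip}f_t$. Their expected KL divergence is at most $Cn\delta^2$. By Pinsker's inequality, they can be coupled to agree except with probability $C\delta\sqrt n\le Cn^{-2}$. Moving the arm itself costs at most $C\delta$. ∎

From now on we assume that payloads are free.

#### A.2.3 Proof of part 2

Let $\chi_{j,l}$ indicate that decision $j$ probes $z_l$. Given the links, the probes are independent across $j$ and independent of the reward functions and the noise.

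**Lemma 4.** *Let $k$ be the SE kernel. Let $\omega_j\ge0$ be fixed weights on decisions with $0<t-t_j\le w$, such that $\sum_j\omega_j\rho_j=1$. Put*
$$\nu=\sum_j\omega_j^2\rho_j,\qquad\bar y_l=\frac{\sum_j\omega_j\chi_{j,l}\,y_j}{\sum_j\omega_j\chi_{j,l}} .$$
*A maximizer of $\hat f=\sum_l\bar y_lp_l$ over $G$ has expected regret at most $\Lambda(\nu+\epsilon w+1/n)$ at time $t$. The same holds if each $\bar y_l$ is replaced by an approximation that is accurate to $C/n$ whenever all denominators are at least $1/(2J)$ and all probe rewards lie in $[-n,n]$.*

*Proof.* Let $q=\lceil L\rceil$, and let $\|\cdot\|_2$ be the $L^2$ norm of a random variable. Maximality of the determinant gives $|p_l|\le1$ on $D$. Wilhelmsen (1974) proved that
$$\sup_D|\nabla p|\le\frac{4q^2}{\operatorname{width}(D)}\sup_D|p|$$
for polynomials of degree at most $q$ on a convex body. Hence $\sum_l\operatorname{Lip}p_l\le\Lambda$.

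The spectral measure of the SE kernel is Gaussian. So a derivative of $f_t$ of order $q+1$, along any unit vectors, has $L^2$ norm at most $C^{q}\sqrt{(q+1)!}$. Let $h$ be the remainder of the Taylor expansion of $f_t$ of degree $q$ at a fixed point of $D$. Then $h(x)$ and $\nabla h(x)$ have $L^2$ norm at most $C^q/\sqrt{q!}\le C/n$ on $D$. Interpolation reproduces polynomials, so
$$\hat f-f_t=\sum_l\big(\bar y_l-f_t(z_l)+h(z_l)\big)p_l-h .$$

Each denominator has mean $1/J$ and variance at most $\nu/J$. By Chebyshev's inequality, all are at least $1/(2J)$ except with probability $4J^2\nu$. The exceptional event is independent of $f_t$, so it costs at most $\Lambda\nu$.

Condition on probes outside that event, and let $Y=\sum_{j,l}\omega_j^2\chi_{j,l}$. Then
$$\|\bar y_l-f_t(z_l)\|_2\le\sqrt{2\epsilon w}+2J\sigma\sqrt Y,$$
and $\hat f-f_t$ is a centered Gaussian process. By a union bound over pairs in $G$, except with probability $n^{-2}$, it is $\eta$-Lipschitz on $G$ with
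$$\eta=\Lambda\big(\sqrt{\epsilon w}+\sqrt Y+1/n\big).$$
In that case every maximizer of $\hat f$ on $G$ lies in $\mathcal E_t(\eta)$. Lemma 1 bounds the conditional expected regret by $\Lambda\eta^2+C/n$. Averaging over the probes with $\mathbb EY=\nu$ proves the first claim.

Errors of size $C/n$ in the $\bar y_l$ add $\Lambda/n$ to $\eta$. Some probe reward leaves $[-n,n]$ with probability at most $Cn^{-2}$. This proves the second claim. ∎

Part 2 is trivial if $\rho_i>1/2$. Otherwise (3) gives $\sum_{W_i}\rho_j\ge1/(2\rho_i)$. Equal weights on $W_i$ then have $\nu\le2\rho_i$ and $\epsilon w\le\rho_i$. Probing costs at most $C\rho_i$, so Lemma 4 gives $r_i\le\Lambda\rho_i$. ∎

#### A.2.4 Proof of part 3

Condition on the seed and list the decisions $l\prec j$ in time order. Since $\prec$ is transitive, each arm in the list is a function of earlier rewards in the list. So $\mu_j$ and $s_j$ describe the true conditional law of $f_{t_j}$.

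Let $\Phi(x,t)$ be a feature map of the space-time kernel. Let the vectors $e_l$ be orthonormal and orthogonal to its range, and put $\Phi_l=\Phi(x_l,t_l)+\sigma e_l$. Then $s_j(x,y)$ is the distance from $\Phi(y,t_j)-\Phi(x,t_j)$ to the span of $\{\Phi_l:l\prec j\}$.

**Step 1: a good event.** Fix a decision $j$, a level $\eta'$ and a point $x\in G$. For $l\in W_j^{\rm b}$, put $\pi_l=\rho_l/\eta'^2$, and let $\Pi$ be the sum of these numbers.

Suppose that $l$ keeps level $\eta'$, that $x\in\mathcal C_l(\eta')$, and that $l$ draws one of the level-$\eta'$ tickets in the cube of $x$. Then let $\omega_l\in[-1,1]$ be the coefficient of that ticket's point in the affine representation of $x$. Otherwise let $\omega_l=0$. Define
$$Y_x=\Pi^{-1}\sum_{l\in W_j^{\rm b}}\omega_l\Phi_l .$$
Order all decisions by time and then by agent. Let $\bar Y_x$ be the same sum with each term replaced by its conditional expectation given the earlier decisions.

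For a Hilbert-space martingale with increments bounded by $a$ and total conditional second moment at most $v$, the norm exceeds $u$ with probability at most $2\exp(-u^2/(2v+2au/3))$ (Pinelis, 1994, Theorem 3.4). For $Y_x-\bar Y_x$, both $a$ and $v$ are at most $C/\Pi$.

This inequality, Gaussian tail bounds and a union bound over $Cn^C$ events give an event $\mathcal U$ of probability at least $1-n^{-2}$ on which the following hold.

- **(a)** The error of $\mu_j(y)-\mu_j(x)$ as an estimate of $f_{t_j}(y)-f_{t_j}(x)$ is at most $\beta s_j(x,y)$, for all $j$ and all $x,y\in G$. In particular, $\mathcal E_{t_j}(\eta)\subset\mathcal C_j(\eta)$.
- **(b)** On $G$, each $f_t$ is $A$-Lipschitz and each $f_s-f_t$ is $A\sqrt{\epsilon|s-t|}$-Lipschitz.
- **(c)** $\|Y_x-\bar Y_x\|\le C\sqrt{L/\Pi}$ for all $(j,\eta',x)$ with $\Pi\ge L$.

Steps 2 and 3 take place on $\mathcal U$.

**Step 2: a variance bound.** Let $\eta$ be a level with $A\sqrt{\rho_j}\le\eta<A/2$. Suppose that every $l\in W_j^{\rm b}$ keeps level $8\eta$ and has $x,y\in\mathcal C_l(8\eta)$. We claim that

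$$2\beta s_j(x,y)\le\eta^2+\eta|x-y|.\tag{13}$$

Take $\eta'=8\eta$ in Step 1. Since $\rho_j<1/4$ and the profile is balanced,
$$\Pi\ge\frac1{128\rho_j\eta^2}\ge\frac{A^2}{128\eta^4}.$$
The map $\Phi(\cdot,t)$ has bounded second derivatives, the coefficients reproduce affine functions, and $\pi_l\le1$. Hence
$$\Big\|\bar Y_x-\sum_l\frac{\pi_l}\Pi\Phi(x,t_l)\Big\|\le C(\eta/A)^2+\sigma\Pi^{-1/2},$$
and likewise for $y$.

By (2) and $\epsilon(t_j-t_l)\le\rho_j$, the vector $\Phi(y,t_l)-\Phi(x,t_l)$ is within $C\sqrt{\rho_j}\,|x-y|$ of $\Phi(y,t_j)-\Phi(x,t_j)$. If $\Pi\ge L$, approximating the latter vector by $Y_y-Y_x$ gives
$$s_j(x,y)\le C\Big(\sqrt{L/\Pi}+(\eta/A)^2+\sqrt{\rho_j}\,|x-y|\Big)\le\frac{C\sqrt L}A\big(\eta^2+\eta|x-y|\big).$$
If $\Pi<L$, the same bound holds because $s_j\le2$. A large $C_A$ now gives (13).

**Step 3: induction over levels.** Say that $j$ is *sharp* at level $\eta$ if $\mathcal C_j(\eta)\subset\mathcal E_{t_j}(2\eta)$. By (b), this always holds when $2\eta\ge A$.

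Fix $i$, and write $t=t_i$ and $\rho=\rho_i$. Let $\eta_0\ge A\sqrt\rho$ be a level. For the levels $\eta_h=2^h\eta_0$ with $h\ge0$, put
$$\mathcal N_h=\{j:\ t_j\le t,\ \ \rho_j\le2^h\rho,\ \ \epsilon(t-t_j)\le2^h\rho\}.$$
These sets increase with $h$. If $j\in\mathcal N_h$, then $W_j^{\rm b}\subset\mathcal N_{h+1}$. Also $A\sqrt{2^h\rho}\le\eta_h$. Let $\Lambda_1=CKA^d$ with $C$ large, and suppose that

$$\Lambda_1M_t(4\eta_h)\,2^h\rho\le\eta_h^2\qquad\text{for all levels }\eta_h.\tag{14}$$

We show by downward induction on $h$ that every $j\in\mathcal N_h$ is sharp at $\eta_h$ and keeps that level.

Sharpness implies that the level is kept. Indeed, by (b) and (6), it gives $\mathcal C_j(\eta_h)\subset\mathcal E_t(4\eta_h)$. There are then at most $CA^dM_t(4\eta_h)$ tickets, and (14) bounds their total probability by $1/K$.

It remains to prove sharpness at $\eta=\eta_h<A/2$. Let $x\notin\mathcal E_{t_j}(2\eta)$. If also $x\notin\mathcal E_{t_j}(4\eta)$, then sharpness at $2\eta$ excludes $x$ from $\mathcal C_j(2\eta)\supset\mathcal C_j(\eta)$.

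Otherwise let $y$ maximize $f_{t_j}(y)-2\eta|y-x|$ over $G$. The triangle inequality gives $y\in\mathcal E_{t_j}(2\eta)$, and the choice of $x$ gives
$$f_{t_j}(y)-f_{t_j}(x)>4\eta^2+2\eta|x-y| .$$
By induction, every $l\in W_j^{\rm b}\subset\mathcal N_{h+3}$ keeps level $8\eta$. By (a), (b) and (6),
$$x,y\in\mathcal E_{t_j}(4\eta)\subset\mathcal E_{t_l}(8\eta)\subset\mathcal C_l(8\eta).$$
So (13) applies. Together with (a), it shows that $x\notin\mathcal C_j(\eta)$, which completes the induction.

Since $i\in\mathcal N_0$, decision $i$ can fail to be sharp at $\eta_0$ only if (14) fails. Thus, on $\mathcal U$, for every level $\eta\ge A\sqrt\rho$,

$$\mathbf 1\{i\text{ is not sharp at }\eta\}\le\Lambda_1\rho\sum_{\text{levels }\eta'\ge\eta}\frac{M_t(4\eta')}{\eta\,\eta'}.\tag{15}$$

**Step 4: the regret.** Let $\underline\eta\le2A\sqrt\rho$ be the least level that is at least $A\sqrt\rho$. On $\mathcal U$, let $\eta^*\ge\underline\eta$ be the least level such that $i$ is sharp at all levels $\eta\ge\eta^*$.

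The maximizer of $\mu_i$ and all tickets of levels below $\eta^*$ lie in $\mathcal C_i(\eta^*)\subset\mathcal E_t(2\eta^*)$. On $\mathcal U$, the gap $\max_Gf_t-f_t$, integrated against the distribution from which $i$ draws its arm, is therefore at most
$$\Gamma_t(2\eta^*)+\sum_{\text{levels }\eta}CA^d\frac\rho{\eta^2}M_t(2\eta)\Gamma_t(2\eta).$$
Moreover,
$$\Gamma_t(2\eta^*)\le\Gamma_t(2\underline\eta)+\sum_{\text{levels }\eta\ge\underline\eta}\mathbf 1\{i\text{ is not sharp at }\eta\}\,\Gamma_t(4\eta).$$
Insert (15). By Lemma 1, each of the $O(K^2)$ resulting terms has expectation at most $\Lambda\rho$. Discretization and the complement of $\mathcal U$ add at most $C/n\le C\rho$. ∎

### A.3 Theorem 2 (Stationary reward)

#### A.3.1 Two bounds valid for every drift

Let $\ell=\lceil100L\rceil$. Let $\mathcal V$ be the following event: for every $(a,t)$ and every $w$ with $\ell w\le t/2$, at least $b(w)$ agents $v$ satisfy
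$$(v,s)\prec(a,t)\qquad\text{for all }s\in(t-\ell w,\ t-(\ell-1)w].$$

To bound its probability, split $(t-(\ell-1)w,t]$ into $\ell-1$ blocks of length $w$. Each block contains at least $\lfloor w/t_g\rfloor$ gossip rounds. Within each block, independently and with probability at least $1/2$, at least $b(w)$ agents reach $a$. One such block suffices. Hence $\Pr(\mathcal V^c)\le n^22^{1-\ell}\le1/n$.

Now suppose that deterministic numbers $\bar\rho_t\in[1/n,1]$, assigned to all decisions at time $t$, satisfy (3) on $\mathcal V$. Set $\rho_i=\bar\rho_{t_i}$ if $\bar\rho$ satisfies (3) at $i$ and at all $j\prec i$. Set $\rho_i=1$ otherwise. This is an admissible profile, and

$$\mathbb E\rho_{a,t}\le\bar\rho_t+1/n\le2\bar\rho_t.\tag{16}$$

The same construction works for the balanced condition.

**Lemma 5.** *The numbers $\bar\rho_t=\min\{1,4\ell(\psi+\Psi/t)\}$ satisfy the balanced condition on $\mathcal V$.*

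*Proof.* Suppose that $\bar\rho_t<1$. Then $t>4\ell$, so $u=\lfloor t/(2\ell)\rfloor\ge t/(4\ell)$. Let $w^*$ attain the infimum that defines $\psi$, with $w^*=\infty$ if $\epsilon=0$. Put $w=\min\{w^*,u\}$. Since $V(u)^{-1/2}\le\Psi/u$, we have

$$\ell w\le t/2,\qquad\epsilon\ell w\le\bar\rho_t,\qquad V(w)\ge\bar\rho_t^{-2}.\tag{17}$$

The event $\mathcal V$ supplies $V(w)$ predecessors of $(a,t)$ at times $s>t-\ell w\ge t/2$. At these times $\bar\rho_t\le\bar\rho_s\le2\bar\rho_t$. So these predecessors lie in $W^{\rm b}_{a,t}$, and their allowances sum to at least $1/\bar\rho_t$. ∎

**Lemma 6.** *For every policy, $R=\max_aR_a^{\rm own}$ satisfies $R\ge c\Psi$ and*
$$R\ge cH\min\{\epsilon w,\ V(w)^{-1/2}\}\qquad(1\le w\le H).$$

*Proof.* For an integer $u\ge1$, let $S_i(u)=\sum_{j\prec i,\ t_i-t_j<u}r_j$. For the profile in part 1 of Theorem 1, either $\rho_i\ge\epsilon u$, or every $j\in W_i$ has $t_i-t_j<u$. Hence

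$$r_i\ge\frac c{\theta^{-1}+1+S_i(u)},\tag{18}$$

where $\theta=\epsilon u$ is always allowed, and $\theta=\infty$ is allowed if $t_i\le u$. In particular, $R\ge c$.

Fix $w\le H$, and let $a$ attain the minimum that defines $b=b(w)$. Put
$$\pi_v=\Pr\big(v\in U_a(g)\text{ and }|U_a(g)|\le b\text{ for some }g\big).$$
The sets $U_a(g)$ are nested, so $\sum_v\pi_v\le b$.

For $s<t$, let $U_{s,t}=\{v:(v,s)\prec(a,t)\}$. This set depends only on the links in $(s,t]$, so it is independent of $r_{v,s}$. Let $E_t$ be the event that $|U_{s,t}|\le b$ for all $s\ge1$ with $0<t-s<u$. Then

$$\mathbb E\big[\mathbf 1_{E_t}S_{a,t}(u)\big]\le\sum_v\pi_v\sum_{s:\ 0<t-s<u}\mathbb E\,r_{v,s}.\tag{19}$$

Call $t$ *good* if $(t-u+1,t]$ contains at most $\lfloor w/t_g\rfloor$ gossip rounds. For good $t$, we have $\Pr(E_t)\ge1/2$.

Take $u=\lceil w/2\rceil$. If $w\ge t_g$, every $t$ is good, because $\lceil x/2\rceil\le\lfloor x\rfloor$ for $x\ge1$. If $w<t_g$, each gossip round spoils $u-1<t_g/2$ iterations. In both cases, for every $h\le H$, at least $h/2$ iterations in $[1,h]$ are good.

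Over these iterations, the probabilities $\Pr(E_t)$ sum to at least $h/4$, and the right sides of (19) sum to at most $ubR\le V(w)R$. Jensen's inequality applied to (18) gives
$$R\ge\frac{c\,h}{\theta^{-1}+1+V(w)R/h},\qquad\text{and hence}\qquad R\ge c\,h\min\{\theta,V(w)^{-1/2}\}.$$
The choice $h=u$, $\theta=\infty$ gives $R\ge c\sqrt{w/b(w)}$, which proves the first claim. The choice $h=H$, $\theta=\epsilon u$ proves the second. ∎

#### A.3.2 Proof of Theorem 2

We use the elementary bounds

$$\sum_{t\le H}\frac1t\le CL,\qquad\sum_{t\in\mathcal T_g}\frac1{t-1}\le\frac{CL}{t_g}.\tag{20}$$

*Part 1.* Lemma 5, (16) and part 3 of Theorem 1 give $\mathbb E\,r_{a,t}\le\Lambda\Psi/t$. Insert this in (4) and apply (20). The lower bound is in Lemma 6.

*Part 2.* The profile below explores more at iterations whose tuples are not broadcast. Put $\bar\rho_t=\min\{1,48\ell^2a_t/t\}$, where
$$a_t=\begin{cases}\max\{1,\Psi/\sqrt m\},&t+1\in\mathcal T_g,\\ \sqrt m\,\Psi,&\text{otherwise.}\end{cases}$$
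The second value is at least the first.

If $\bar\rho_t<1$, then $u=\lfloor t/(2\ell)\rfloor\ge\max\{2,t/(4\ell)\}$. Since $t_g\ge2$, at least a third of any $u$ consecutive iterations are not broadcast. Also $V(u)\ge\max\{u,u^2/\Psi^2\}$. On $\mathcal V$, the allowances of the predecessors of $(a,t)$ therefore sum to at least
$$\frac{V(u)}3\min\Big\{1,\frac{\sqrt m\,\Psi}t\Big\}\ge\frac t{48\ell^2}\min\Big\{1,\frac{\sqrt m}\Psi\Big\}\ge\frac1{\bar\rho_t}.$$
As $\epsilon=0$, this proves (3) on $\mathcal V$. Part 2 of Theorem 1, (16) and (20) now give
$$R_a\le\Lambda\big(\sqrt m\,\Psi+m\max\{1,\Psi/\sqrt m\}\big),$$
which implies (7).

*Part 3.* Let $R'=\max_aR_a$. By Lemma 6, $R'\ge c\Psi\ge c$. By transitivity, $N_a/t_g=m-1$ for every agent, and every agent attains the minimum that defines $b(w)$.

Take $u=w$ in (19). Every $t\le w$ is then good, and the right side of (19) is at most $b(w)R'$. With (18) and Jensen's inequality, this gives
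$$\mathbb E\,r_{v,t}\ge\frac c{b(w)R'}\qquad\text{for all $v$ and all $t\le w$.}$$

If $t_g\le w\le H$, there are at least $w/(2t_g)$ gossip rounds up to time $w$. So (4) gives $R'^2\ge c(m-1)w/b(w)$.

For $w<t_g$, use the first broadcast iteration $t_g-1$. Since $b(t_g-1)=1$, it gives $R'^2\ge cN_a\ge c(m-1)w$. Combining the two cases with $R'\ge c\Psi$ yields $R'\ge c\sqrt m\,\Psi$.

Finally, a decision at time $t_g-1$ has fewer than $t_g$ predecessors, so (18) bounds its regret below by $c/t_g$. Hence $R'\ge c(m-1)$, which completes the proof. ∎

### A.4 Theorem 3 (Time-varying reward)

Lemma 5, (16) and part 3 of Theorem 1 give $\mathbb E\,r_{a,t}\le\Lambda(\Psi/t+\psi)$. Then (8) follows from (4) and (20).

For the lower bound, Lemma 6 gives $R\ge c\Psi$, so it remains to show that $R\ge cH\psi$. If $\epsilon H\le V(H)^{-1/2}$, then $H\psi\le2HV(H)^{-1/2}\le2\Psi$, and we are done.

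Otherwise let $w\le H$ be the least integer with $\epsilon w>V(w)^{-1/2}$. Then $\psi\le2\epsilon w$. If $w\ge2$, Lemma 6 at $w-1$ gives $R\ge cH\epsilon(w-1)\ge cH\psi/4$. If $w=1$, then (18) with $u=1$ gives $r_i\ge c\epsilon\ge c\psi/2$ for every $i$.

Now let $t_g=1$ and let $P$ be transitive. All row and column sums of $P$ equal $m-1$, so (4) gives
$$\max_aR_a\ge m\cdot\frac1N\sum_v\sum_{t<H}\mathbb E\,r_{v,t}.$$
Use the shared seed to relabel the agents by a uniformly random element of the symmetry group. In the relabeled policy, each agent's own regret over $H-1$ iterations equals the average on the right. Apply the lower bound just proved with horizon $H-1$; its proof is valid for every horizon. This changes $\Psi+H\psi$ by a factor of at most $2$. ∎

### A.5 Proofs for Section 6

**Averaging under uniform gossip.** Let $N_a>0$. In a gossip round, an agent hears someone with probability $q\ge1-e^{-N_a}\ge N_a/(1+N_a)$. Suppose that each agent who hears someone picks one sender uniformly, and replaces its stored vector by the mean of its own and the sender's.

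After $g$ rounds, agent $a$ holds a convex combination of the initial vectors, with weights $Q_{av}$. Given the links and the chosen senders, $\sum_vQ_{av}^2$ is the probability that two independent backward walks from $a$ end at the same agent.

Average over the links and senders. In one round, walks that are together separate with probability $q/2$. Walks that are apart meet with probability at most $5q/(4(N-1))\le5q/(2N)$. Hence

$$\mathbb E\sum_vQ_{av}^2\le(1-q/2)^g+\frac5N\le\frac6N\qquad\text{if }g\ge2L(1+1/N_a).\tag{21}$$

**The table.** The weights $Q_{av}$ are supported on the agents that reach $a$, so the number of these agents is at least $1/\sum_vQ_{av}^2$. By (21) and Markov's inequality, $b(w)\ge N/24$ for $w\ge3L\tau$. If $w<\tau/4$, then $\lfloor w/t_g\rfloor N_a\le1/2$, so $b(w)=1$. Always $1\le b(w)\le N$. Substituting these bounds in (5) gives the second row.

Without links, $b(w)=1$, which gives the first row. On the torus, $b(w)$ is of order $\min\{N,(1+w/t_g)^\kappa\}$. So $V(w)^{-1/2}$ is of order
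$$(Nw)^{-1/2}+\min\big\{w^{-1/2},\ (t_g^\kappa/w^{\kappa+1})^{1/2}\big\}.$$
Substituting in (5) and balancing each term against $\epsilon w$ gives the third row.

**Proof of Proposition 1.** Each agent probes as in the global rule, with the deterministic probability $\bar\rho_t$ of Lemma 5. For each power of two $h\le H$, divide time into epochs of length $h$.

During an epoch, each agent records the number of its probes of each $z_l$ and the sum of their rewards. During the next epoch, from its second iteration on, the agents average these vectors as above. The result is available during the epoch after that. All epochs and epoch lengths are handled in parallel, so a payload consists of $O(JL)$ numbers. We clip these to $[-n^2,n^2]$ and round them to multiples of $n^{-10}$, which takes $\Lambda$ bits.

It suffices to consider $t$ with $\bar\rho_t<1$. Take $w$ as in (17).

If $w<\tau/4$, then $V(w)=w$. The agent applies Lemma 4 with equal weights on its own last $w$ decisions, so that $\nu\le1/(w\bar\rho_t)\le\bar\rho_t$.

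If $w\ge\tau/4$, the agent uses the result for the epoch length $h\in[16Lw,32Lw)$. This result exists and uses data at most $3h\le\ell w\le t/2$ iterations old. Its averaging phase contains enough gossip rounds for (21). Condition on the links and the chosen senders. The weight of a decision of agent $v$ in the recorded epoch is $Q_{av}/\sum_s\bar\rho_s$, where the sum runs over that epoch. Averaging over the links and senders gives
$$\mathbb E\nu\le\frac6{Nh\bar\rho_t}\le\frac6{V(w)\bar\rho_t}\le6\bar\rho_t .$$

Rounding errors add up to at most $n^{-9}$. On the event described in Lemma 4, no clipping occurs, the averaged counts are at least $1/(2Jn)\ge cn^{-2}$, and $|\bar y_l|\le n$. So each $\bar y_l$ is computed to within $C/n$ once $n$ exceeds a constant. For smaller $n$ the proposition is trivial.

In both cases, Lemma 4 and (17) give $\mathbb E\,r_{a,t}\le\Lambda\bar\rho_t$. Lemma 3 places the payloads in the arms. ∎
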